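# Strong Approximation and Exact Almost Sure Rates for the Robust Local Linear Estimator: Case of Polynomially Mixing Spatial Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local linear M-estimator at a fixed point, for a convex loss and functional regressors observed on a rectangle of $\hat n$ sites of $\mathbb Z^N$. Let $\phi(h)$ be the small ball probability, $h^{k_1}$ the bound on the bias, and $\tau=h^{k_1}+\{\log\log\hat n/(\hat n\phi(h))\}^{1/2}$. We couple the field with an independent one so that, almost surely, both estimators have error $O(\tau)$ and differ by only $O(\tau^{1+\epsilon})$. This holds simultaneously over any set of rectangles and bandwidths along which $\tau\to0$, with a polylogarithmic lower bound on $\hat n\phi(h)$ if the score is unbounded. Besides regularity conditions, we assume a conditional moment of order $q>2$ for the score, joint small ball probabilities $O(\phi(h)^{1+1/a})$, and a mixing exponent larger than $N(a+1)/(1-2/q)$. This threshold cannot be lowered. When the bias bound does not dominate, we deduce a law of the iterated logarithm with the exact constant for every such set.

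**Keywords:** Spatial data, Robust regression, Local linear method, Strong approximation, Law of the iterated logarithm, Strong mixing.

**AMS Mathematics Subject Classification 2020:** 62G08, 62G35, 62M40, 60F15.

---

## 1. Introduction

Curves recorded at neighbouring locations are usually dependent, and the responses attached to them often contain outliers. Background on spatial data is given in **(Cressie, 1993)**, and on functional regressors in **(Ferraty and Vieu, 2006)**. The functional local linear fit of **(Barrientos-Marin, Ferraty and Vieu, 2010)** was made robust by **(Belarbi, Chemikh and Laksaci, 2018)**. For mixing random fields, the main theorem of **(Abeidallah, Belguerna and Laala, 2022)**, called ABL below, gives the almost complete rate
$$O\big(h^{\min(k_1,k_2)}\big)+O\Big(\sqrt{\log\hat n/(\hat n\phi(h))}\Big).$$
It concerns one bandwidth sequence with $\hat n\phi(h)$ at least a power of $\hat n$, rectangles with comparable sides, and a Lipschitz score with all moments. Recent bounds for least squares and mixing sequences also contain the factor $\log n$ **(Matsuoka and Torrent, 2026)**.

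Much more is known for independent data. Laws of the iterated logarithm for kernel estimators go back to **(Hall, 1981)** and **(Härdle, 1984)**. A recursive estimator with functional regressors is treated in **(Amiri, Crambes and Thiam, 2014)**. For finite-dimensional data, rates of this order hold uniformly in the bandwidth **(Dony and Einmahl, 2009)**, **(Varron, 2012)**. For ordinary sums, the constant in the law depends on the lattice dimension **(Wichura, 1973)** and on the subsequence **(Weber, 1990)**.

Under dependence, the closest work we know is **(Neumann, 1998)**. It couples the density estimator of an absolutely regular time series with that of an independent sample, uniformly in the location. Strong approximations for partial sums of a fixed random field are given in **(Berkes and Morrow, 1981)** and **(Bulinski and Shashkin, 2006)**. Asymptotic normality of kernel density estimators on fields is proved in **(El Machkouri, 2011)** under a condition that, for power rates, means a mixing exponent above $2N$.

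Under the hypotheses of Section 3, we show that the spatial estimator equals its independent counterpart up to a higher power of the rate. One coupling serves all admissible rectangles and bandwidths at once. We then replace $\log\hat n$ by $\log\log\hat n$ in the almost sure rate and, when the bias bound does not dominate, find the exact constant. We also show that the mixing threshold is sharp. For a bounded score and $a=1$ it is $2N$, as in El Machkouri's central limit theorem.

Three ideas in the proofs are borrowed. We compare a characteristic function with the product of its marginals, as in **(Newman, 1980)**. We remove sites in order of distance, as in **(Dedecker, 1998)** and **(El Machkouri, 2011)**. We build a coupling from conditional characteristic functions, as in **(Berkes and Philipp, 1979)**. The main additional tools are the inequalities (17) and (20), which treat many disjoint cells, and balls of very different sizes, without raising the mixing exponent.

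Section 2 defines the estimator and Section 3 lists the hypotheses. The results are stated in Section 4 and proved in Section 5.

## 2. The spatial data and the robust local linear estimator

Let $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, all have the law of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Stationarity is not needed. Distances between sites are taken in the maximum norm. The field is observed on
$$I_{\mathbf n}=\{\mathbf i:1\le i_k\le n_k,\ k=1,\dots,N\},\qquad \hat n=n_1\cdots n_N .$$

Fix $x\in\mathcal F$. Let $\rho$ be a convex function on $\mathbb R$ with right derivative $\psi$. The target is
$$\theta_x=\arg\min_t\mathbb E[\rho(Y-t)\mid X=x].\tag{1}$$
Only its properties (H3) and (H4) below will be used.

Let $\delta(\cdot,\cdot)$ and $\beta(\cdot,\cdot)$ be known real functions with $|\delta|=d$. Put $\delta_{\mathbf i}=\delta(x,X_{\mathbf i})$, $\beta_{\mathbf i}=\beta(X_{\mathbf i},x)$ and $K_{\mathbf i}=K(\delta_{\mathbf i}/h)$. We drop the index for the generic pair. The estimator $\hat\theta_{\mathbf n,h}$ is the first coordinate of any solution of
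$$\min_{(b_0,b_1)\in\mathbb R^2}\ \sum_{\mathbf i\in I_{\mathbf n}}\rho(Y_{\mathbf i}-b_0-b_1\beta_{\mathbf i})K_{\mathbf i}.\tag{2}$$

For finite sets of sites $E,E'$, let $\alpha(E,E')$ be the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$ over events $B,B'$ determined by the data on $E,E'$ respectively. Our theorems use only the single-site coefficient
$$\alpha(r)=\sup\{\alpha(\{\mathbf i\},E):\operatorname{dist}(\mathbf i,E)\ge r\}.\tag{3}$$
The mixing condition of ABL, with a power rate, reads
$$\alpha(E,E')\le C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\vartheta}.\tag{4}$$
It implies $\alpha(r)\le Cr^{-\vartheta}$.

## 3. Hypotheses

The letter $C$ denotes a finite constant that may change between occurrences. Fix $q\in(2,\infty]$ and put
$$\omega=1-\frac2q,\qquad \phi(h)=\mathbb P(|\delta|\le h),\qquad \psi_t=\psi(Y-\theta_x-t).$$

**(H1)** $\phi(h)>0$ for $h>0$. As $h\to0$, the law of $\delta/h$ given $|\delta|\le h$ converges weakly to a law $\mu$ on $[-1,1]$.

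**(H2)** For some $a\ge1$, all small $h$ and all $\mathbf i\ne\mathbf j$,
$$\mathbb P(|\delta_{\mathbf i}|\le h,\ |\delta_{\mathbf j}|\le h)\le C\phi(h)^{1+1/a}.$$
Moreover $\alpha(r)\le Cr^{-\vartheta}$, where
$$\vartheta>N(a+1)/\omega .\tag{5}$$

**(H3)** For some $t_0>0$, the variable $F=|\psi_{-t_0}|+|\psi_{t_0}|$ satisfies $\mathbb E[F^q\mid X]\le C$ when $|\delta|$ is small. For $q=\infty$ this means $F\le C$.

**(H4)** There are $k_0,k_1,\gamma,v>0$ such that, for small $|\delta|$ and $|t|$,
$$|\mathbb E[\psi_0\mid X]|\le C|\delta|^{k_1},\qquad |\mathbb E[\psi_t-\psi_0\mid X]+\gamma t|\le C|t|(|\delta|+|t|)^{k_0},$$
$$\mathbb E[(\psi_t-\psi_0)^2\mid X]\le C(|\delta|+|t|)^{k_0},$$
and $\mathbb E[\psi_0^2\mid X]\to v^2$ uniformly as $|\delta|\to0$.

**(H5)** $\sup_{d(x,z)\le r}|\beta(z,x)-\delta(x,z)|=o(r)$ as $r\to0$.

**(H6)** $K\ge0$ vanishes outside $[-1,1]$ and is absolutely continuous on $[-1,1]$. The matrix $D=\int(1,t)^\top(1,t)K(t)\,\mu(dt)$ is positive definite.

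Write
$$\lambda=\Big(\frac{\log\log\hat n}{\hat n\phi(h)}\Big)^{1/2},\qquad\tau=\lambda+h^{k_1}.$$
Let $\mathcal T$ be a set of pairs $(\mathbf n,h)$ with $\hat n\ge16$ and $\hat n\phi(h)\ge1$, on which $\hat n$ is unbounded. Limits and order symbols refer to $\hat n\to\infty$, uniformly over $\mathcal T$.

**(H7)** $\tau\to0$. If $q<\infty$, then also $\hat n\phi(h)\ge(\log\hat n)^A$ for some $A>2N/(q-2)$.

### Comments on hypotheses

Conditions (H1), (H5), (H6) and the first part of (H2) are taken from ABL. Their assumptions on the score imply (H3) for every finite $q$, and (H4) with the same $k_1$. Here $\gamma$ is the modulus of their derivative $\gamma(x,\theta_x)$.

We do not require $\psi$ to be continuous. For example, conditional quantiles are covered with $q=\infty$ if the conditional distribution function and density are Hölder near $(x,\theta_x)$ and the density is positive there.

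The range $1<a<N^{-1}$ printed in ABL is empty. Their proof uses the summability of $\|\mathbf i\|^{Na}$ times the mixing rate, which under (4) means $\vartheta>N(a+1)$. This gives (5) for large $q$.

Their bandwidth condition gives $\hat n\phi(h)\ge\hat n^b$ with $b>5N/\vartheta$, which is much stronger than the lower bound in (H7). For a bounded score, (H7) asks only that the rate tend to zero. The sides of the rectangles need not be comparable, and some of them may stay bounded.

## 4. Main results

**Theorem 1.** *Assume (H1)–(H7). There exist $\epsilon>0$ and, on an extension of the probability space, mutually independent copies $(\delta^*_{\mathbf i},\beta^*_{\mathbf i},Y^*_{\mathbf i})$ of $(\delta,\beta,Y)$ with the following property. Almost surely, for all $(\mathbf n,h)\in\mathcal T$ with $\hat n$ large, problem (2) has solutions for both fields, and for any choice of them*
$$\big|\hat\theta_{\mathbf n,h}-\hat\theta^*_{\mathbf n,h}\big|=O\big(\tau^{1+\epsilon}\big).$$
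*The coupling does not depend on $\mathcal T$.*

To state the exact rate, let $z=(1,\beta/h)^\top$, $e_1=(1,0)^\top$ and $D_h=\mathbb E[K(\delta/h)zz^\top]/\phi(h)$. By (H1), (H5) and (H6), $D_h\to D$. Define
$$\mathcal B(h)=\frac{e_1^\top D_h^{-1}\mathbb E[K(\delta/h)z\psi_0]}{\gamma\,\phi(h)},\qquad \sigma^2=\frac{v^2}{\gamma^2}\int\big(e_1^\top D^{-1}(1,t)^\top K(t)\big)^2\mu(dt).$$
Then $\mathcal B(h)=O(h^{k_1})$. Also $\sigma>0$, because the function being squared has $\mu$-integral one.

For nonnegative integers $m_0,\dots,m_N$, the *cell* $c=(m_0,\dots,m_N)$ consists of the pairs $(\mathbf n,h)$ with
$$2^{-m_0-1}<\phi(h)\le2^{-m_0},\qquad 2^{m_k-1}<n_k\le2^{m_k}\quad(1\le k\le N).$$
Put $n_c=2^{m_1+\dots+m_N}$. Let $\mathcal N(L)$ be the number of cells that meet $\mathcal T$ and have $\log n_c\le L$. Set
$$\nu=\limsup_{L\to\infty}\frac{\log\mathcal N(L)}{\log L}.$$
Since $\hat n\phi(h)\ge1$, we have $\mathcal N(L)=O(L^{N+1})$ and $0\le\nu\le N+1$.

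**Theorem 2.** *Assume (H1)–(H7). For some $\epsilon>0$, almost surely,*
$$\big|\hat\theta_{\mathbf n,h}-\theta_x-\mathcal B(h)\big|\le\big(\sigma\sqrt{2\nu}+o(1)\big)\Big(\frac{\log\log\hat n}{\hat n\phi(h)}\Big)^{1/2}+O\big(h^{k_1(1+\epsilon)}\big).\tag{6}$$
*If also $h^{k_1}=O(\lambda)$, then almost surely the set of limit points of $(\hat\theta_{\mathbf n,h}-\theta_x-\mathcal B(h))/\lambda$ along $\mathcal T$ is exactly $[-\sigma\sqrt{2\nu},\sigma\sqrt{2\nu}]$.*

For continuous $\phi$, $0<b<1$ and $0<b_2<b_1<1$, counting cells gives the following values of $\nu$.

| Rectangles | $\phi(h)\asymp\hat n^{-b}$ | All $h$ with $\hat n^{-b_1}\le\phi(h)\le\hat n^{-b_2}$ |
|---|---|---|
| All with comparable sides | $1$ | $2$ |
| All | $N$ | $N+1$ |

With comparable sides, as in ABL, one always has $\nu\le2$. Hence, almost surely,
$$|\hat\theta_{\mathbf n,h}-\theta_x|\le Ch^{k_1}+(2\sigma+o(1))\,\lambda .$$
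This holds for all pairs at once, so it covers any data-driven bandwidth that eventually stays in $\mathcal T$.

Theorem 1 is more precise than a law of the iterated logarithm. Suppose that $h^{k_1}=O(\lambda)$ and that $\hat n\phi(h)$ exceeds a positive power of $\log\hat n$. Then, almost surely,
$$\sqrt{\hat n\phi(h)}\,(\hat\theta_{\mathbf n,h}-\hat\theta^*_{\mathbf n,h})=O\big((\hat n\phi(h))^{-\epsilon/4}\big).$$
Consider, for instance, a limit law for the maximum of the standardized error over the bandwidths, with scale factors bounded by a power of $\log\log\hat n$. Such a law holds for the field if and only if it holds for independent data.

**Theorem 3.** *Let $N\ge1$, $a\ge1$, $q\in(2,\infty]$ and $0<\vartheta<N(a+1)/\omega$. There are a stationary field satisfying (4) and a sequence $\mathcal T$ for which all of (H1)–(H7) except (5) hold, $h^{k_1}=o(\lambda)$, and, for some $b>0$,*
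$$\liminf\ \mathbb P\Big(|\hat\theta_{\mathbf n,h}-\theta_x|\ge\hat n^{b}\,(\hat n\phi(h))^{-1/2}\Big)\ge\tfrac12 .$$
*The conclusions of Theorems 1 and 2 fail for this field.*

We do not treat equality in (5).

The rate (6) is almost sure, and in general it cannot be almost complete. For quadratic loss and independent Gaussian errors, the probability of an error above a fixed multiple of $\lambda$ is at least a negative power of $\log\hat n$. For completeness we record that the almost complete conclusion of ABL also holds for our class of losses. Its proof uses the usual blocking of **(Tran, 1990)**, and we claim no novelty for it.

**Proposition 1.** *Assume (H1)–(H6), with (H3) for every finite $q$, and assume (4). Let $h=h_{\mathbf n}\to0$ satisfy $\hat n\phi(h)\ge\hat n^b$ for some $b>4N/\vartheta$. Then*
$$|\hat\theta_{\mathbf n,h}-\theta_x|=O(h^{k_1})+O\Big(\sqrt{\log\hat n/(\hat n\phi(h))}\Big)\qquad a.co.$$

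## 5. Proofs

We start with a deterministic lemma. It is a finite-net form of the monotonicity argument of **(Koenker and Zhao, 1996)**.

**Lemma 1.** *Let $H$ be a symmetric $2\times2$ matrix with eigenvalues in $[c_1,c_2]$, where $c_1>0$, and put $R=1+(2+3c_2)/c_1$. Let $Q$ be convex on $\mathbb R^2$ with subgradient $-V(u)$ at $u$. Let $u^\circ\in\mathbb R^2$, $\varrho>0$, and let $\mathcal U$ be a finite set. Suppose that every point within $R\varrho$ of $u^\circ$ is within $\varrho$ of $\mathcal U$, and that*
$$|V(u)-H(u^\circ-u)|\le\varrho\qquad(u\in\mathcal U).$$
*Then $Q$ attains its minimum, and all minimizers lie within $2R\varrho$ of $u^\circ$.*

**Proof of Lemma 1.** It suffices to show that the nonempty closed set $\{Q\le\min_{\mathcal U}Q\}$ lies in that ball. Any $u'$ in this set satisfies $V(u)\cdot(u'-u)\ge0$ for all $u\in\mathcal U$.

Suppose that $u'=u^\circ+(R\varrho+s)e$ with $|e|=1$ and $s>R\varrho$. Choose $u=u^\circ+R\varrho e+\varrho y\in\mathcal U$ with $|y|\le1$. Then $V(u)=-R\varrho He+\varrho y'$ with $|y'|\le1+c_2$, and $u'-u=se-\varrho y$. Hence
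$$V(u)\cdot(u'-u)\le\varrho s(-Rc_1+2+3c_2)<0,$$
a contradiction. ∎

### Notation and basic estimates

Using independent randomizers, attach to each site a uniform variable $U_{\mathbf i}$ on $(0,1)$ such that $\delta_{\mathbf i}$ is the quantile function of $\delta$ evaluated at $U_{\mathbf i}$. This does not change $\alpha(r)$. Write $Z_{\mathbf i}=(\delta_{\mathbf i},\beta_{\mathbf i},Y_{\mathbf i},U_{\mathbf i})$. Every event $\{\delta\in\text{interval}\}$ is now of the form $\{U\in\text{interval}\}$. Let $J[s,s']$ be the interval corresponding to $s\le\delta\le s'$.

By (H6), $\mu[-t,t]<1$ for some $t\in(0,1)$, so (H1) gives $\limsup_{h\to0}\phi(th)/\phi(h)<1$. By iteration there are $t_1\in(0,1)$ and $d_0>0$ such that, for small $h$,
$$\phi(t_1h)\le\phi(h)/2,\qquad\phi(h)\le Ch^{d_0}.\tag{7}$$

For a large integer $l$, put $p=2^{-l}$ and $\bar h_l=\sup\{h:\phi(h)\le p\}$. Let $J_l$ be the interval corresponding to $\phi(|\delta|)\le p$. Its length is at most $p$. Put $w^l_{\mathbf i}=F_{\mathbf i}\mathbf 1\{U_{\mathbf i}\in J_l\}$.

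By (H3), $\|w^l_{\mathbf i}\|_s\le Cp^{1/s}$ for $1\le s\le q$. By (H2) and Hölder's inequality, for $\mathbf i\ne\mathbf j$,
$$\mathbb E\,w^l_{\mathbf i}w^l_{\mathbf j}+\mathbb E\,(w^l_{\mathbf i})^2\mathbf 1\{U_{\mathbf j}\in J_l\}\le Cp^{2/q}p^{\omega(1+1/a)}=Cp^{1+\omega/a}.\tag{8}$$
Define
$$r_0=p^{-(a+1)/(a\vartheta)},\qquad\kappa=\frac\omega a-\frac{N(a+1)}{a\vartheta}.$$
By (5), $0<\kappa<1$ and $\vartheta\omega>2N$. Moreover
$$r_0^Np^{\omega/a}=p^{-\omega}r_0^{N-\vartheta\omega}=p^\kappa.\tag{9}$$

We write $\operatorname{Cov}(\xi,\xi')=\mathbb E\xi\xi'-\mathbb E\xi\,\mathbb E\xi'$, also for complex variables. The inequality of **(Davydov, 1968)** states that
$$|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1-1/s-1/s'}\|\xi\|_s\|\xi'\|_{s'}\qquad(1/s+1/s'<1),$$
where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$.

Let $\mathbf i\ne\mathbf j$. Let $\xi$ be a function of $Z_{\mathbf i}$ with $|\xi|\le w^l_{\mathbf i}$. Let $\xi'$ depend on finitely many sites at distance at least $\|\mathbf i-\mathbf j\|$ from $\mathbf i$, with $|\xi'|\le w^l_{\mathbf j}$. Using (8) up to distance $r_0$ and Davydov's inequality beyond it,
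$$|\operatorname{Cov}(\xi,\xi')|\le\Delta_{\mathbf i-\mathbf j}:=Cp^{2/q}\max(r_0,\|\mathbf i-\mathbf j\|)^{-\vartheta\omega},\qquad\sum_{\mathbf j\ne0}\Delta_{\mathbf j}\le Cp^{1+\kappa}.\tag{10}$$
In particular, for functions $\xi_{\mathbf i}$ of $Z_{\mathbf i}$ with $|\xi_{\mathbf i}|\le w^l_{\mathbf i}$ and any finite set $E$,
$$\mathbb E\Big|\sum_{\mathbf i\in E}(\xi_{\mathbf i}-\mathbb E\xi_{\mathbf i})\Big|^2\le C|E|p.\tag{11}$$

From now on, "cell" means a cell that meets $\mathcal T$. For a cell $c$ put
$$p_c=2^{-m_0},\quad h_c=\bar h_{m_0},\quad L_c=\log n_c,\quad\lambda_c=\Big(\frac{\log L_c}{n_cp_c}\Big)^{1/2},\quad\tau_c=\lambda_c+h_c^{k_1},$$
and $I_c=\prod_k\{1,\dots,2^{m_k}\}$. By (7), $t_1h_c\le h\le h_c$ on the cell. Thus $\lambda\asymp\lambda_c$ and $\tau\asymp\tau_c$ there.

We have $\tau_c\ge\lambda_c\ge n_c^{-1/2}$. By (7), also $n_cp_c\tau_c^2\ge\max(1,C^{-1}n_cp_c^{1+2k_1/d_0})$. With $\kappa_0=\kappa/(1+2k_1/d_0)$, the inequality $\max(1,y)\ge y^{\kappa_0}$ gives
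$$\frac{p_c^\kappa}{n_cp_c\tau_c^2}\le Cn_c^{-\kappa_0}.\tag{12}$$

A *box* of the cell is a set $B=R\times J$, where $R\subset I_c$ is a rectangle and $J\subset J_{m_0}$ is an interval. Put $\operatorname{vol}B=|R||J|/(n_cp_c)$ and
$$M_f(B)=\frac1{n_cp_c}\sum_{\mathbf i\in R}\big(f(Z_{\mathbf i})\mathbf 1\{U_{\mathbf i}\in J\}-\mathbb E[f(Z)\mathbf 1\{U\in J\}]\big).$$
Let $\pi$ be the finite signed measure on $[-1,1]$ with density $K'$ and an atom $K(-1)$ at $-1$. Then $K(s)=\int\mathbf 1\{t\le s\le1\}\pi(dt)$, so that
$$\frac1{n_cp_c}\sum_{\mathbf i\in I_{\mathbf n}}\big(K_{\mathbf i}f(Z_{\mathbf i})-\mathbb EK_{\mathbf i}f(Z_{\mathbf i})\big)=\int M_f(I_{\mathbf n}\times J[th,h])\,\pi(dt).\tag{13}$$

Finally, if $q<\infty$, choose $\eta\in(0,\frac12]$ with $A(q(1-\eta)-2)>2N$. If $q=\infty$, take $\eta=\frac12$. Put $\epsilon_1=\min(\eta,\kappa_0)/3$ and $f_l=\psi_0\,(1,\beta/\bar h_l)^\top$.

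### Proof of Theorem 1

We use two lemmas, which are proved afterwards.

**Lemma 2.** *For each cell let $\mathcal G_c$ be a nonempty family of at most $C\tau_c^{-\epsilon_1}$ functions such that $|f|\le CF$ and $\mathbb E[f^2\mid U]\le s_c^2\le C$ on $\{U\in J_{m_0}\}$. Almost surely, for all but finitely many cells, all $f\in\mathcal G_c$ and all boxes $B$,*
$$|M_f(B)|\le Cs_c\sqrt{1+\log|\mathcal G_c|}\;(\operatorname{vol}B)^{1/8}\lambda_c+C\tau_c^{1+\epsilon_1}.$$

**Lemma 3.** *There are $\epsilon>0$ and mutually independent copies $Z^*_{\mathbf i}$ of $Z$, the latter constructed without reference to $\mathcal T$, with the following property. Almost surely, for all but finitely many cells and all boxes $B=I_{\mathbf n}\times J$,*
$$|M_{f_{m_0}}(B)-M^*_{f_{m_0}}(B)|\le C\tau_c^{1+\epsilon}.$$

In (2) put $u=(b_0-\theta_x,hb_1)$ and divide by $\hat n\phi(h)$. The criterion is convex, with subgradient $-V(u)$, where
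$$V(u)=\frac1{\hat n\phi(h)}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}z_{\mathbf i}\,\psi(Y_{\mathbf i}-\theta_x-z_{\mathbf i}\cdot u).$$
Let $u^\circ=(\gamma D_h)^{-1}V(0)$. Its first coordinate is $\mathcal B(h)+\Lambda$, where by (13)
$$\Lambda=\frac{n_cp_c}{\hat n\phi(h)}\,e_1^\top(\gamma D_h)^{-1}\operatorname{diag}(1,h_c/h)\int M_{f_{m_0}}(I_{\mathbf n}\times J[th,h])\,\pi(dt).\tag{14}$$
Lemma 2, (13) and (H4) show that almost surely $|u^\circ|\le C\tau_c$ for large cells.

Put $k'=k_0\min(1,1/k_1)$, $\epsilon_2=\min(\epsilon_1,k')/3$ and $\varrho=\tau_c^{1+\epsilon_2}$. Let $y$ range over $\varrho\mathbb Z^2\cap[-C_0\tau_c,C_0\tau_c]^2$, and let $\mathcal U$ consist of the points $u=(y_1,y_2h/h_c)$. For a large constant $C_0$, this set has the covering property of Lemma 1.

For these points, $z\cdot u=y_1+y_2\beta/h_c$ does not depend on $h$. Apply Lemma 2 to the $O(\tau_c^{-2\epsilon_2})$ functions
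$$(\beta/h_c)^s\big(\psi_{y_1+y_2\beta/h_c}-\psi_0\big),\qquad s=0,1.$$
They are bounded by $CF$ because $\psi$ is monotone, and (H4) allows $s_c^2=C\tau_c^{k'}$. By (13), uniformly on $\mathcal U$,
$$V(u)-V(0)-\mathbb E[V(u)-V(0)]=o(\varrho)\quad\text{a.s.}$$
By (H4), $\mathbb E[V(u)-V(0)]=-\gamma D_hu+O(\tau_c^{1+k'})$. Lemma 1 therefore applies with $H=\gamma D_h$. Almost surely, solutions eventually exist, and all of them satisfy
$$\hat\theta_{\mathbf n,h}-\theta_x=\mathcal B(h)+\Lambda+O(\tau^{1+\epsilon_2}).\tag{15}$$

The independent field satisfies (H2) as well, so (15) holds for $\hat\theta^*$ and $\Lambda^*$, with the same $\mathcal B(h)$. Lemma 3 and (14) give
$$\Lambda-\Lambda^*=O(\tau^{1+\epsilon})\quad\text{a.s.}\tag{16}$$
The theorem follows after decreasing $\epsilon$ if necessary. ∎

### Proof of Lemma 2

We omit the subscript $c$.

*Step 1: comparison with independent summands.* Let $\xi_{\mathbf i,s}$ be real functions of $Z_{\mathbf i}$, for $\mathbf i\in I_c$ and $s$ in a finite set. Suppose that $\sum_s|\xi_{\mathbf i,s}|\le b\,w_{\mathbf i}^{m_0}$. We claim that
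$$\sum_s\Big|\mathbb E\prod_{\mathbf i}e^{\mathrm i\xi_{\mathbf i,s}}-\prod_{\mathbf i}\mathbb Ee^{\mathrm i\xi_{\mathbf i,s}}\Big|\le Cb^2np^{1+\kappa}.\tag{17}$$
Order the sites. By telescoping, the left side is at most
$$\sum_{\mathbf i}\sum_s\Big|\operatorname{Cov}\Big(e^{\mathrm i\xi_{\mathbf i,s}}-1,\ \prod_{\mathbf j<\mathbf i}e^{\mathrm i\xi_{\mathbf j,s}}-1\Big)\Big|.$$
Fix $\mathbf i$ and list its predecessors $\mathbf j_1,\mathbf j_2,\dots$ by increasing distance from $\mathbf i$. The second argument of the covariance equals $\sum_rW_{r,s}$, where
$$W_{r,s}=(e^{\mathrm i\xi_{\mathbf j_r,s}}-1)\prod_{r'>r}e^{\mathrm i\xi_{\mathbf j_{r'},s}}.$$
For fixed $r$, choose numbers $u_s$ of modulus one that make $\operatorname{Cov}(e^{\mathrm i\xi_{\mathbf i,s}}-1,u_sW_{r,s})$ nonnegative. The sum over $s$ of these covariances is the average, over all signs $\varepsilon_s=\pm1$, of
$$\operatorname{Cov}\Big(\sum_s\varepsilon_s(e^{\mathrm i\xi_{\mathbf i,s}}-1),\ \sum_s\varepsilon_su_sW_{r,s}\Big).$$
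The two arguments are bounded by $bw^{m_0}_{\mathbf i}$ and $bw^{m_0}_{\mathbf j_r}$. The second involves no site closer to $\mathbf i$ than $\mathbf j_r$. So (10) bounds this covariance by $b^2\Delta_{\mathbf i-\mathbf j_r}$, and (17) follows.

Let $S_s=\sum_{\mathbf i}(\xi_{\mathbf i,s}-\mathbb E\xi_{\mathbf i,s})$, and let $S'_s$ be the same sum with independent summands. For $x_s\ge0$ and $y>0$,
$$\sum_s\mathbb P(|S_s|>x_s+y)\le\sum_s\mathbb P(|S'_s|>x_s)+Cb^2np^{1+\kappa}y^{-2}.\tag{18}$$
To see this, fix a smooth probability density $g$ supported in $[-\frac12,\frac12]$. Convolve the indicator of $[-x_s-y/2,x_s+y/2]$ with $y^{-1}g(\cdot/y)$. The result lies between the indicators of $[-x_s,x_s]$ and $[-x_s-y,x_s+y]$, and its Fourier transform is bounded by $2|\hat g(yt)|/|t|$. Now use Fourier inversion and apply (17) to $t\xi_{\mathbf i,s}$. Since $\int|t||\hat g(yt)|dt=Cy^{-2}$, we obtain (18).

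*Step 2: truncation.* Let $T=\lambda^{\eta-1}$. If $q<\infty$,
$$\mathbb P\Big(\max_{\mathbf i\in I_c}w^{m_0}_{\mathbf i}>T\Big)\le CnpT^{-q}=C\lambda^{q(1-\eta)-2}\log L .$$
For fixed $m_1,\dots,m_N$, the sum over $m_0$ is geometric. By (H7) and the choice of $\eta$, it is $O(L^{-N'})$ for some $N'>N$. Hence the sum over all cells converges. Also $\mathbb E[F\mathbf 1\{F>T\}\mid U]\le CT^{1-q}\le C\lambda^{1+\eta}$ on $\{U\in J_{m_0}\}$. Thus, almost surely, for large cells and all $f$ and $B$,
$$|M_f(B)-M_{f\mathbf 1\{F\le T\}}(B)|\le C\lambda^{1+\eta}.\tag{19}$$
For $q=\infty$ this is trivial. Taking positive and negative parts, we may assume $0\le f\le CT$.

*Step 3: chaining.* Let $m=\lceil2\log_2(1/\lambda)\rceil$, so that $m\le CL$. A *shape* is a vector $\mathbf l=(l_0,\dots,l_N)$ with $0\le l_0\le m$ and $0\le l_k\le\min(m,m_k)$ for $k\ge1$. Put $|\mathbf l|=\sum_k l_k$. Cut $J_{m_0}$ into $2^{l_0}$ equal parts and the $k$th side of $I_c$ into $2^{l_k}$ equal parts. This gives $2^{|\mathbf l|}$ disjoint dyadic boxes, each of volume between $2^{-|\mathbf l|-1}$ and $2^{-|\mathbf l|}$.

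With independent summands, $M_f$ of such a box has variance at most $s_c^22^{-|\mathbf l|}/(np)$, and its summands are bounded by $CT/(np)$. Put
$$u_{\mathbf l}=(N+2)\log L+2|\mathbf l|+\log|\mathcal G|,\qquad x_{\mathbf l}=Cs_c\sqrt{1+\log|\mathcal G|}\;2^{-|\mathbf l|/4}\lambda+Cm\lambda^{1+\eta}.$$
Note that $u_{\mathbf l}\le Cm\log L$. By Bernstein's inequality, the independent sum exceeds $x_{\mathbf l}$ in modulus with probability at most $2e^{-u_{\mathbf l}}$.

For each $f$ and each shape, apply (18) to the boxes of that shape, with $b=C/(np)$ and $y=\tau^{1+\epsilon_1}L^{-N-1}$. By (12), the probability that $|M_f(B)|>x_{\mathbf l}+y$ for some $f$ and some dyadic box is at most
$$CL^{-N-2}+CL^{3N+3}\tau^{-3\epsilon_1}n^{-\kappa_0}\le CL^{-N-2}.$$
Here we used $\tau\ge n^{-1/2}$ and $3\epsilon_1\le\kappa_0$. The bound is summable over cells, so almost surely this happens for only finitely many of them.

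A box $B$ with endpoints on the finest grid is a disjoint union of dyadic boxes, with at most $2^{N+1}$ of each shape. All of them have $2^{-|\mathbf l|}\le2\operatorname{vol}B$. We have
$$\sum_{2^{-|\mathbf l|}\le2\operatorname{vol}B}2^{-|\mathbf l|/4}\le C(\operatorname{vol}B)^{1/8},\qquad(m+1)^{N+1}(m\lambda^{1+\eta}+y)\le C\tau^{1+\epsilon_1}.$$
This proves the lemma for grid boxes.

Any box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $C2^{-m}\le C\lambda^2$. Since $f\ge0$, its value of $M_f$ lies between theirs up to $C\lambda^2$. The resulting extra error is $O(\sqrt m\,\lambda^{5/4})=O(\tau^{1+\epsilon_1})$. ∎

### Proof of Lemma 3

*Step 1: a covariance inequality for balls of different sizes.* Fix a large $l$ and put $p=2^{-l}$. Let $I$ be a finite set of sites, and let $\xi_{\mathbf i}$ be complex functions of $Z_{\mathbf i}$ with $|\xi_{\mathbf i}|\le w^l_{\mathbf i}$.

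For $s$ in a finite set, let $l_s\ge l$ and $p_s=2^{-l_s}$. Let $I_s$ be a finite set of sites, and let $\zeta_{s,\mathbf j}$ be $\mathbb R^2$-valued functions of $Z_{\mathbf j}$ with $|\zeta_{s,\mathbf j}|\le w^{l_s}_{\mathbf j}$. For $\mathbf i\in I$, let $\Xi_{\mathbf i}$ be a function, bounded by one, of

- the sums $\sum_{\mathbf j\in I_{s,\mathbf i}}\zeta_{s,\mathbf j}$, where $I_{s,\mathbf i}\subset I_s\setminus\{\mathbf i\}$, and
- finitely many $Z_{\mathbf j}$ at distance at least $r_*$ from $I$.

Suppose that this function is $b_s$-Lipschitz in the $s$th sum. We claim that
$$\sum_{\mathbf i\in I}|\operatorname{Cov}(\xi_{\mathbf i},\Xi_{\mathbf i})|\le C\sqrt{|I|p}\,\Big(p^{\kappa/2}\sum_sb_s\sqrt{|I_s|p_s}+\sqrt{|I|\alpha(r_*)}\Big).\tag{20}$$

Let $\Xi_{\mathbf i}(r)$ be obtained by replacing $\zeta_{s,\mathbf j}$ by its mean whenever $\|\mathbf j-\mathbf i\|\le r$. Put $r_u=2^ur_0$, and let $u_*$ be the first $u\ge0$ with $r_u\ge r_*$. Write
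$$\Xi_{\mathbf i}=\big(\Xi_{\mathbf i}-\Xi_{\mathbf i}(r_0)\big)+\sum_{u<u_*}\big(\Xi_{\mathbf i}(r_u)-\Xi_{\mathbf i}(r_{u+1})\big)+\Xi_{\mathbf i}(r_{u_*}).$$
By Davydov's inequality with exponents $2$ and $\infty$, the last term contributes at most $C|I|\sqrt{p\,\alpha(r_*)}$.

The $u$th middle term depends only on sites at distance at least $r_u$ from $\mathbf i$. By (11), its $L^2$ norm is at most $C\sum_sb_s\sqrt{p_sN_{s,\mathbf i}}$, where $N_{s,\mathbf i}$ counts the sites of $I_s$ within $r_{u+1}$ of $\mathbf i$. The Cauchy–Schwarz inequality gives $\sum_{\mathbf i\in I}\sqrt{N_{s,\mathbf i}}\le C\sqrt{|I||I_s|r_u^N}$. Apply Davydov's inequality with exponents $q$ and $2$ and sum over $u$. The middle terms contribute at most
$$Cp^{1/q}r_0^{(N-\vartheta\omega)/2}\sqrt{|I|}\sum_sb_s\sqrt{|I_s|p_s}.$$
By (9), $p^{1/q}r_0^{(N-\vartheta\omega)/2}=p^{(1+\kappa)/2}$, as required.

The first term contributes at most
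$$\sum_sb_s{\sum}'\,\mathbb E\big[(w^l_{\mathbf i}+\mathbb Ew^l_{\mathbf i})(w^{l_s}_{\mathbf j}+\mathbb Ew^{l_s}_{\mathbf j})\big],$$
where $\sum'$ runs over $\mathbf i\in I$ and $\mathbf j\in I_s$ with $0<\|\mathbf i-\mathbf j\|\le r_0$. For each $s$, the products containing a mean add up to at most
$$Cpp_sr_0^N\sqrt{|I||I_s|}\le Cp^\kappa\sqrt{|I|p}\sqrt{|I_s|p_s}.$$

For the remaining products, partition $\mathbb Z^N$ into cubes $Q$ of side $\lceil r_0\rceil$. Let $Q^+$ be the union of $Q$ and its neighbours. Define
$$a_Q=\sum_{\mathbf j\in Q\cap I_s}w^{l_s}_{\mathbf j},\qquad a'_Q=\max_{\mathbf j\in Q:\,U_{\mathbf j}\in J_l}\ \sum_{\mathbf i\in Q^+\cap I,\ \mathbf i\ne\mathbf j}w^l_{\mathbf i},$$
with $\max\emptyset=0$. Since $J_{l_s}\subset J_l$, we have $\sum'w^l_{\mathbf i}w^{l_s}_{\mathbf j}\le\sum_Qa_Qa'_Q$. Moreover
$$(a'_Q)^2\le\sum_{\mathbf i\in Q^+\cap I}\ \sum_{\mathbf j\in Q^+\setminus\{\mathbf i\}}\big((w^l_{\mathbf i})^2\mathbf 1\{U_{\mathbf j}\in J_l\}+w^l_{\mathbf i}w^l_{\mathbf j}\big).$$
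By (8) and (9), $\sum_Q\mathbb E(a'_Q)^2\le C|I|p^{1+\kappa}$. Since $p_s\le p$, also
$$\sum_Q\mathbb Ea_Q^2\le C|I_s|\big(p_s+r_0^Np_s^{1+\omega/a}\big)\le C|I_s|p_s .$$
The Cauchy–Schwarz inequality completes the proof of (20).

*Step 2: tiles.* Put
$$\epsilon_0=\min\Big(\frac14,\frac{d_0}{6k_1}\Big),\qquad\epsilon_3=\frac{\epsilon_0\kappa}{30(N+2)},\qquad d_j=2^{(N+2)\epsilon_3j}.$$
For nonnegative integers $m_0,\dots,m_N$, call $j=\max(m_1,\dots,m_N)$ the *level*. For large $j$ and $\epsilon_0j\le m_0\le3Nj$, consider the *block*
$$\prod_{k=1}^N\big((2^{m_k-1},2^{m_k}]\cap\mathbb Z\big)\times(J_{m_0}\setminus J_{m_0+1}).$$
The last factor consists of at most two intervals. Cut each of them into $2^{\lfloor\epsilon_3j\rfloor}$ equal pieces. Cut each lattice side in the same way, or into singletons if it has too few points. In every lattice direction with $m_k=j$, discard the first piece.

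The products of the remaining pieces are the *tiles* $s=R_s\times J^{(s)}$. Put $p_s=2^{-m_0}$. Tiles are disjoint, and two tiles that share a site have the same rectangle. For large $j$ there are at most $d_j$ tiles of level $j$. Because of the discarded pieces, their sites are at distance at least $r_*=2^{3j/4}$ from those of all lower levels. Since $|R_s|\le2^{Nj}$ and $\vartheta>2N$,
$$p_s^{\kappa/2}+\sqrt{|R_s|\alpha(r_*)}\le Cd_j^{-15}.\tag{21}$$

Order the tiles by level, and within a level by increasing $p_s$. Put $g_s=f_{m_0}\mathbf 1\{U\in J^{(s)}\}$ and
$$S_s=\frac1{\sqrt{|R_s|p_s}}\sum_{\mathbf i\in R_s}\big(g_s(Z_{\mathbf i})-\mathbb Eg_s(Z)\big),\qquad\tilde S_s=S_s+d_j^{-2}G_s .$$
Here the $G_s$ are independent standard normal vectors in $\mathbb R^2$, independent of the field. Let $\varphi_s$ be the characteristic function that $S_s$ would have with independent summands, and let $P_s$ be the corresponding law of $\tilde S_s$. Let $\mathcal H_s=\sigma(\tilde S_{s'}:s'<s)$.

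*Step 3: conditional laws.* We claim that, for a tile $s$ of level $j$,
$$\mathbb E\big|\mathbb E[e^{\mathrm it\cdot S_s}\mid\mathcal H_s]-\varphi_s(t)\big|\le C|t|(|t|+d_j^3)\,d_j^{-15}.\tag{22}$$
By duality, it suffices to bound $|\mathbb E[(e^{\mathrm it\cdot S_s}-\varphi_s(t))\Phi]|$ for $\mathcal H_s$-measurable $\Phi$ with $|\Phi|\le1$. Integrating out the normal vectors replaces $\Phi$ by a function $\Psi$ of $(S_{s'})_{s'<s}$, bounded by one. This function is $d_j^2$-Lipschitz in each $S_{s'}$ of level $j$, because shifting the density of $d_j^{-2}G_{s'}$ by $y$ changes it by at most $d_j^2|y|$ in $L^1$.

Put $\xi_{\mathbf i}=t\cdot g_s(Z_{\mathbf i})/\sqrt{|R_s|p_s}$ and order $R_s$. By telescoping, the quantity to be bounded is at most
$$\sum_{\mathbf i\in R_s}\Big|\operatorname{Cov}\Big(e^{\mathrm i\xi_{\mathbf i}}-1,\ \Psi\prod_{\mathbf j<\mathbf i}e^{\mathrm i\xi_{\mathbf j}}\Big)\Big|.$$
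Let $\Psi_{\mathbf i}$ be $\Psi$ with all terms $g_{s'}(Z_{\mathbf i})$ deleted from its arguments. As tiles are disjoint, $(e^{\mathrm i\xi_{\mathbf i}}-1)(\Psi-\Psi_{\mathbf i})=0$. Replacing $\Psi$ by $\Psi_{\mathbf i}$ therefore costs at most
$$\sum_{\mathbf i}\mathbb E|\xi_{\mathbf i}|\;\mathbb E|\Psi-\Psi_{\mathbf i}|\le C|t|\,d_j^3p_s .$$
After this replacement, (20) applies up to scaling. Its sums are those of the earlier tiles of level $j$, which have $p_{s'}\le p_s$, and the partial sum of the tile $s$. The tiles of lower level supply the distant variables. We obtain the bound
$$C|t|\Big(p_s^{\kappa/2}(|t|+d_j^3)+\sqrt{|R_s|\alpha(r_*)}\Big),$$
and (22) follows from (21).

Multiply (22) by $\exp(-d_j^{-4}|t|^2/2)$ and integrate over $\mathbb R^2$. By Fourier inversion, the expected supremum distance between the conditional density of $\tilde S_s$ and the density of $P_s$ is at most $Cd_j^{-6}$. The second moment of $P_s$ is bounded, so $P_s$ gives mass at most $Cd_j^{-2}$ outside the disc of radius $d_j$. Consequently
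$$\mathbb E\,d_{TV}\big(\mathcal L(\tilde S_s\mid\mathcal H_s),P_s\big)\le Cd_j^{-2}.\tag{23}$$

*Step 4: the coupling.* For each tile in turn, use a fresh uniform variable and $(\tilde S_{s'})_{s'\le s}$ to construct a vector $\Theta_s$ that, given $\mathcal H_s$, has law $P_s$ and is maximally coupled with $\tilde S_s$. The earlier uniform variables do not affect these conditional laws. Hence the $\Theta_s$ are independent. By (23),
$$\sum_s\mathbb P(\Theta_s\ne\tilde S_s)\le C\sum_jd_j^{-1}<\infty.$$

Carry out the same construction for an independent field $(Z_{\mathbf i}^*)$ on another space. It gives a sequence $(\Theta_s^*)$ with the same law $\bigotimes_sP_s$. All these variables take values in Polish spaces. We may therefore extend the original space by drawing the starred variables from their regular conditional law given $(\Theta^*_s)=(\Theta_s)$.

By the Borel–Cantelli lemma, almost surely all but finitely many tiles satisfy $\tilde S_s=\tilde S_s^*$ and $|G_s|,|G_s^*|\le j$. For these tiles,
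$$|S_s-S_s^*|\le2jd_j^{-2}.\tag{24}$$

*Step 5: from tiles to boxes.* Let $c$ be a large cell of level $j$. Lemma 2 applies to the two components of $f_{m_0}$, for both fields.

Suppose first that $m_0<\epsilon_0j$. Then $p_c\ge n_c^{-\epsilon_0}$, so $\lambda_c\le Cn_c^{-1/3}$ and, by (7), $\tau_c\ge C^{-1}n_c^{-1/6}$. Thus $\lambda_c\le C\tau_c^2$, and Lemma 2 alone gives the result.

Now let $m_0\ge\epsilon_0j$, and put $g=\lfloor N^{-1}\log_2(1/\tau_c)\rfloor$. Since $\tau_c\ge2^{-Nj/2}$, we have $g\le j/2$. Consider the at most $g^{N+1}$ blocks with
$$m_0\le m'_0<m_0+g,\qquad m_k-g<m'_k\le m_k\quad(k\ge1).$$
Their levels $j'$ lie in $[j/2,j]$. Since $m_0\le Nj$, they satisfy $\epsilon_0j'\le m_0'\le3Nj'$, so all of them have been tiled.

The part of $B$ outside these blocks is a disjoint union of $O(1)$ boxes of volume at most $2^{-g}$. In each block, the part of $B$ not covered by the tiles contained in $B$ is a disjoint union of $O(1)$ boxes. Each is at most two pieces wide in a direction that was cut into $2^{\lfloor\epsilon_3j'\rfloor}$ pieces, so it has volume $O(2^{-\epsilon_3g})$. By Lemma 2, all these leftover boxes contribute, for either field, at most
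$$Cg^{N+1}\big(2^{-\epsilon_3g/8}\lambda_c+\tau_c^{1+\epsilon_1}\big).$$

For the tiles contained in $B$, use (24), $|R_s|p_s\le n_cp_c$ and $\bar h_{m'_0}\le\bar h_{m_0}$. Their contributions to the two fields differ by at most
$$(n_cp_c)^{-1/2}\sum_{j'\ge j/2}2j'd_{j'}^{-1}\le C2^{-\epsilon_3g}\lambda_c .$$
As $2^{-g}\asymp\tau_c^{1/N}$, both bounds are $O(\tau_c^{1+\epsilon})$ for some $\epsilon>0$. ∎

### Proof of Theorem 2

By (15) and (16), it suffices to treat $\Lambda^*$. Let $S=S(\mathbf n,h)$ be $\Lambda^*/\lambda$ with $\psi_0$ replaced by $\psi_0\mathbf 1\{F\le\lambda_c^{\eta-1}\}$. By (19), $S-\Lambda^*/\lambda\to0$ almost surely.

Put $\ell=\log\log\hat n$. Then $S=\sum_{\mathbf i\in I_{\mathbf n}}(\xi_{\mathbf i}-\mathbb E\xi_{\mathbf i})$, where the $\xi_{\mathbf i}$ are independent and
$$|\xi_{\mathbf i}|\le\frac{CF^*_{\mathbf i}\mathbf 1\{|\delta^*_{\mathbf i}|\le h\}}{\sqrt{\hat n\phi(h)\ell}},\qquad\ell|\xi_{\mathbf i}|\le C\lambda^\eta\to0 .$$
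By (H1) and (H3)–(H6), $\ell\operatorname{Var}S\to\sigma^2$. A Taylor expansion gives $\ell^{-1}\log\mathbb Ee^{t\ell S}\to t^2\sigma^2/2$ for every real $t$.

By the Gärtner–Ellis theorem **(Dembo and Zeitouni, 1998, Theorem 2.3.6)**, $S$ then satisfies the large deviation principle with speed $\ell$ and rate $y^2/(2\sigma^2)$ along every sequence in $\mathcal T$ with $\hat n\to\infty$. Thus, for $s>0$ and any open set $O$ containing a point $y$, uniformly over $\mathcal T$,
$$\mathbb P(|S|\ge\sigma\sqrt{2s})\le(\log\hat n)^{-s+o(1)},\qquad\mathbb P(S\in O)\ge(\log\hat n)^{-y^2/(2\sigma^2)-o(1)}.\tag{25}$$

*Upper bound.* Fix $s\in(\nu,\nu+1)$ and $e\in(0,1)$. Split each cell into a bounded number of parts, on each of which $n_1,\dots,n_N$, $h$ and $\phi(h)$ vary by a factor at most $1+e$. Choose one pair of $\mathcal T$ in each part that meets $\mathcal T$. The series $\sum_cL_c^{-s'}$ converges for every $s'>\nu$. So by (25), almost surely $|S|\le\sigma\sqrt{2s}$ at all but finitely many chosen pairs.

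Let $(\mathbf n,h)$ and $(\mathbf n',h')$ lie in the same part, with $h\le h'$. The two rectangles differ by at most $2N$ rectangles, each with at most $en_c$ sites.

Put $\chi_h(t)=\mathbb P(th\le\delta\le h)/\phi(h)$ and $\chi(t)=\mu[t,1]$. The interval $[th',h']$ is obtained from $[th,h]$ by adding $(h,h']$ and by adding or removing the interval between $th$ and $th'$. The first of these has probability at most $ep_c$. The second therefore has probability at most
$$ep_c+|\phi(h')\chi_{h'}(t)-\phi(h)\chi_h(t)|\le p_c\big(2e+|\chi_h(t)-\chi(t)|+|\chi_{h'}(t)-\chi(t)|\big).$$
By (H1), $\chi_h\to\chi$ almost everywhere, and $\chi_h(-1)=\chi(-1)=1$. Dominated convergence gives $\int|\chi_h-\chi|^{1/8}d|\pi|\to0$.

The factor in front of the integral in (14) varies by $O(e)+o(1)$ on the part. Lemma 2 now shows that the two values of $\Lambda^*$ differ by at most $(Ce^{1/8}+o(1))\lambda+C\tau^{1+\epsilon_1}$, with $C$ independent of $e$. Letting $s\downarrow\nu$ and $e\downarrow0$ along sequences proves (6).

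*Limit points.* Let $h^{k_1}=O(\lambda)$. All remainders are now $o(\lambda)$, so (6) confines the limit points to the stated interval. This settles the case $\nu=0$.

Otherwise fix $y$ and numbers $s',s$ with $y^2/(2\sigma^2)<s'<s<\nu$. Let $f$ be smooth, with $0\le f\le1$, equal to one near $y$, and supported in a prescribed bounded neighbourhood of $y$.

By the definition of $\nu$, there are arbitrarily large $L$ for which at least $L^s$ cells have $L/2<L_c\le L$. Put $g=\lceil(4N+6)\log_2L\rceil$. At least $L^sg^{-N-1}$ of these cells are congruent modulo $g$ in every coordinate. Choose one pair of $\mathcal T$ in each of them, and call the resulting set $\mathcal P$. Two distinct members differ by a factor at least $2^{g-1}$ in some $n_k$ or in $\phi(h)$. Therefore
$$\frac{|I_{\mathbf n}\cap I_{\mathbf n'}|\min(\phi(h),\phi(h'))}{\sqrt{\hat n\phi(h)\,\hat n'\phi(h')}}\le2^{-(g-1)/2}\le CL^{-2N-3}.$$
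For their statistics $S$ and $S'$, independence between sites gives
$$|\operatorname{Cov}(e^{\mathrm itS},e^{\mathrm it'S'})|\le|tt'|\sum_{\mathbf i\in I_{\mathbf n}\cap I_{\mathbf n'}}\big(\mathbb E|\xi_{\mathbf i}\xi'_{\mathbf i}|+\mathbb E|\xi_{\mathbf i}|\,\mathbb E|\xi'_{\mathbf i}|\big)\le C|tt'|L^{-2N-3}.$$
By Fourier inversion, $|\operatorname{Cov}(f(S),f(S'))|\le CL^{-2N-3}$.

Let $W=\sum_{\mathcal P}f(S)$. By (25), $\mathbb EW\ge|\mathcal P|L^{-s'}\to\infty$. Since $s'<N+1$, Chebyshev's inequality yields
$$\mathbb P(W=0)\le\frac1{\mathbb EW}+CL^{2s'-2N-3}\to0 .$$
Hence, almost surely, $W>0$ for infinitely many terms of a sequence of such $L$. Apply this to a countable dense set of points $y$ and to shrinking neighbourhoods. The set of limit points is closed, so it is the whole interval. ∎

### Proof of Theorem 3

Increasing $\vartheta$ strengthens (4), so we may assume $\vartheta>N$. Take $\mathcal F=\mathbb R$, $x=0$, $\delta=\beta=X$, $K=\mathbf 1_{[-1,1]}$ and $\rho(y)=y^2/2$. For $j\ge1$ put
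$$r_j=2^j,\qquad h_j=r_j^{-\vartheta a/(a+1)},\qquad T_j=h_j^{-1/(aq)}.$$

*The field.* Declare each lattice cube of side $r_j$ active with probability $j^{-2}r_j^{-N-\vartheta}$, and give it a symmetric random sign, all independently. A site lies in an active cube of side $r_j$ with probability at most $j^{-2}r_j^{-\vartheta}=j^{-2}h_j^{1+1/a}$. These bounds sum to less than one.

Assign each covered site to the largest active cube containing it, breaking ties lexicographically. If this cube has side $r_j$, let $X_{\mathbf i}$ be uniform on $[-h_j,h_j]$ and let $Y_{\mathbf i}$ be $T_j$ times the sign of the cube. At an uncovered site, let $X_{\mathbf i}$ be uniform on $[-1,1]$ and let $Y_{\mathbf i}$ be a fresh sign. All uniform draws are independent. This field is stationary.

*The hypotheses.* Let $\operatorname{dist}(E,E')=t$. Recompute the data on $E$, ignoring cubes of side larger than $t$. The result is independent of the data on $E'$, and it differs from the original with probability at most $C|E|t^{-\vartheta}$. By symmetry in $E$ and $E'$, (4) holds.

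Let $P_j\le j^{-2}h_j^{1+1/a}$ be the probability of assignment to side $r_j$, and let $P_0>0$ be the probability of being uncovered. For $|z|\le1$, the density of $X$ at $z$ times $\mathbb E[|Y|^s\mid X=z]$ equals
$$\frac{P_0}2+\sum_j\frac{P_jT_j^s}{2h_j}\mathbf 1\{|z|\le h_j\}.$$
For finite $s\in[0,q]$ this is bounded above and below, and it has a limit as $z\to0$. For $q=\infty$ we have $|Y|=1$. Also $\mathbb E[Y\mid X]=0$. Hence $\theta_x=0$ and $\phi(h)\asymp h$, and (H1) and (H3)–(H6) hold with $\mu$ uniform and any $k_1$.

Given the active cubes, the $X_{\mathbf i}$ are independent. The Cauchy–Schwarz inequality then gives
$$\mathbb P(|X_{\mathbf i}|\le h,|X_{\mathbf j}|\le h)\le h^2+\sum_jP_j\min(1,h/h_j)^2\le Ch^{1+1/a}.$$

Let $\mathcal T$ consist, for large $j$, of the bandwidth $h=h_j$ and a cube $I_{\mathbf n}$ with $\hat n\asymp j^3r_j^{N+\vartheta}$. Then $\hat n\phi(h)$ exceeds a positive power of $\hat n$, so (H7) holds. Taking $k_1$ large gives $h^{k_1}=o(\lambda)$.

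*The error.* The number of active cubes of side $r_j$ inside $I_{\mathbf n}$ is binomial, with mean of order $j$. The expected number of those that meet another active cube of at least the same side is $O(jr_j^{-\vartheta})$. So, with probability tending to one, $I_{\mathbf n}$ contains an active cube $Q$ of side $r_j$ whose sites are all assigned to it.

Let $\hat D=(\hat n\phi(h))^{-1}\sum K_{\mathbf i}z_{\mathbf i}z_{\mathbf i}^\top$. In each entry, summands at distinct sites have covariance $O(\max(r_j,\|\mathbf i-\mathbf j\|)^{-\vartheta})$. The entries of $\hat D$ therefore have variance at most $C(h+r_j^{N-\vartheta})/(\hat nh^2)\to0$, and $\hat D\to\operatorname{diag}(1,\frac13)$ in probability.

The estimator is a weighted sum of the $Y_{\mathbf i}$, with weights $K_{\mathbf i}e_1^\top\hat D^{-1}z_{\mathbf i}/(\hat n\phi(h))$. With probability tending to one, all weights on $Q$ are at least $1/(2\hat n\phi(h))$. These events do not involve the signs. Given everything except the sign of $Q$, at least one of its two values yields
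$$|\hat\theta_{\mathbf n,h}|\ge\frac{T_jr_j^N}{2\hat n\phi(h)}.$$
Finally,
$$\frac{T_j^2r_j^{2N}}{\hat n\phi(h)}\asymp j^{-3}\,r_j^{\,N-\vartheta\omega/(a+1)},$$
which exceeds a positive power of $\hat n$. This proves the stated bound, which is incompatible with (6). An independent field with the same marginal law satisfies (6), so the conclusion of Theorem 1 fails too. ∎

### Proof of Proposition 1

Put $\tilde\lambda=\{\log\hat n/(\hat n\phi(h))\}^{1/2}$. We first show that, for $|f|\le CF\mathbf 1\{|\delta|\le h\}$ and suitable constants $C_1,\epsilon>0$,
$$\mathbb P\Big(\Big|\sum_{\mathbf i\in I_{\mathbf n}}(f(Z_{\mathbf i})-\mathbb Ef(Z))\Big|>C_1\hat n\phi(h)\tilde\lambda\Big)=O(\hat n^{-1-\epsilon}).\tag{26}$$

Truncate $F$ at $T=\hat n^e$, where $0<e<b/2-2N/\vartheta$. Since all moments are bounded, this changes the sum with probability $O(\hat n^{-2})$ and changes its mean by $o(1)$.

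Cut $I_{\mathbf n}$ by a grid of mesh $r=\lfloor(T\tilde\lambda)^{-1/N}\rfloor$, and group the blocks into $2^N$ classes by parity. Each centred block sum is bounded by $C/\tilde\lambda$. By (11), their variances add up to $O(\hat n\phi(h))$.

By **(Rio, 2017, Lemma 5.2)**, a variable with values in an interval of length $y$ has a copy that is independent of a given $\sigma$-field and lies at $L^1$ distance at most $Cy\alpha$, where $\alpha$ is the mixing coefficient between the two. Apply this successively within each class. By (4), the total $L^1$ error is at most
$$C\hat nTr^{N-\vartheta}\le C\hat nr^{-\vartheta}/\tilde\lambda.$$
Note that $\hat n\phi(h)\tilde\lambda=(\log\hat n)/\tilde\lambda$. For large $C_1$, the inequalities of Markov and Bernstein bound the probability in (26) by $C\hat nr^{-\vartheta}+C\hat n^{-2}$. By the choice of $e$, this is $O(\hat n^{-1-\epsilon})$.

Now let $\varrho=C_2(\tilde\lambda+h^{k_1})$ and $\mathcal U=\varrho\mathbb Z^2\cap[-C_3\varrho,C_3\varrho]^2$, where $C_2$ and then $C_3$ are large constants. Apply (26) to the components of $V(u)$ at the boundedly many points of $\mathcal U$. By (H4), the hypotheses of Lemma 1 hold with $H=\gamma D_h$ and $u^\circ=0$, outside an event of probability $O(\hat n^{-1-\epsilon})$. Since $\sum_{\mathbf n}\hat n^{-1-\epsilon}<\infty$, the result follows. ∎

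## References (APA)

Abeidallah, M., Belguerna, A., & Laala, Z. (2022). Asymptotic properties of the robust regression estimator by using the local linear method case of spatial functional data. *Turkish Journal of Computer and Mathematics Education, 13*(3), 830–843.

Amiri, A., Crambes, C., & Thiam, B. (2014). Recursive estimation of nonparametric regression with functional covariate. *Computational Statistics & Data Analysis, 69*, 154–172.

Barrientos-Marin, J., Ferraty, F., & Vieu, P. (2010). Locally modelled regression and functional data. *Journal of Nonparametric Statistics, 22*, 617–632.

Belarbi, F., Chemikh, S., & Laksaci, A. (2018). Local linear estimate of the nonparametric robust regression in functional data. *Statistics & Probability Letters, 134*, 128–133.

Berkes, I., & Morrow, G. J. (1981). Strong invariance principles for mixing random fields. *Z. Wahrscheinlichkeitstheorie verw. Gebiete, 57*, 15–37.

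Berkes, I., & Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Annals of Probability, 7*, 29–54.

Bulinski, A., & Shashkin, A. (2006). Strong invariance principle for dependent random fields. *IMS Lecture Notes–Monograph Series, 48*, 128–143.

Cressie, N. A. (1993). *Statistics for spatial data*. Wiley.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications, 13*, 691–696.

Dedecker, J. (1998). A central limit theorem for stationary random fields. *Probability Theory and Related Fields, 110*, 397–426.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). Springer.

Dony, J., & Einmahl, U. (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *IMS Collections, 5*, 308–325.

El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Statistical Inference for Stochastic Processes, 14*, 73–84.

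Ferraty, F., & Vieu, P. (2006). *Nonparametric functional data analysis*. Springer.

Hall, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrscheinlichkeitstheorie verw. Gebiete, 56*, 47–61.

Härdle, W. (1984). A law of the iterated logarithm for nonparametric regression function estimators. *Annals of Statistics, 12*, 624–635.

Koenker, R., & Zhao, Q. (1996). Conditional quantile estimation and inference for ARCH models. *Econometric Theory, 12*, 793–813.

Matsuoka, D. H., & Torrent, H. S. (2026). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Annals of Statistics, 26*, 2014–2048.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics, 74*, 119–128.

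Rio, E. (2017). *Asymptotic theory of weakly dependent random processes*. Springer.

Tran, L. T. (1990). Kernel density estimation on random fields. *Journal of Multivariate Analysis, 34*, 37–53.

Varron, D. (2012). Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.

Weber, M. (1990). The law of the iterated logarithm on subsequences: Characterizations. *Nagoya Mathematical Journal, 118*, 65–97.

Wichura, M. J. (1973). Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments. *Annals of Probability, 1*, 272–296.
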